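\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,times}
\usepackage[round]{natbib}
\allowdisplaybreaks[2]

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem,style=definition]{example}

\renewcommand{\phi}{\varphi}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\rimp}{\Rightarrow}
\newcommand{\riff}{\Leftrightarrow}
\newcommand{\der}{\mathrel{\triangleright}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\ob}{\op{ob}}
\newcommand{\Ob}{\mathit{Ob}}
\newcommand{\SKD}{\Sigma^{\scriptscriptstyle\rm KD}_n}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Der}{\mathrm{Der}}
\newcommand{\Real}{\mathrm{Real}}
\newcommand{\Count}{\mathrm{Count}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\Tree}{\mathit{Tree}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\AX}{\mathrm{AX}}
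\newcommand{\abs}[1]{\lvert#1\rvert}

\title{The Complexity of Deductive Algorithmic Knowledge\\ over Fixed Deductive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Pucella's logic of deductive algorithmic knowledge, an agent explicitly knows what a deductive system derives from its observations. We study satisfiability when the deductive systems are fixed and the observations are unbounded. With two or more agents, the complexity depends on whether some agent has a \emph{name}, a conjunction of literals true of exactly one set of observations. Without names, the problem is PSPACE-complete, provided each agent's conjunctions of literals can be tested for satisfiability in polynomial space. One name makes it EXPTIME-hard. For arbitrary systems, it is in NEXPTIME exactly when an associated counting problem is. Systems with at most one rule give complete problems for all three classes, and one finite polynomial-time system gives a problem that is NP-complete for one agent and undecidable for two. The problem is NP-complete for one agent and PSPACE-complete for several in two cases: Dolev-Yao adversaries, and finite polynomial-time Horn theories that accept all observations and leave a function symbol unused. For these Horn theories we also give a sound and complete axiomatization. Finally, we show that the earlier NP bound for fixed systems fails as stated, and give tight worst-case bounds for observations of polynomial total size.
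\end{abstract}

\section{Introduction}

The possible-worlds account of knowledge describes the information an agent has, but not what the agent can compute from it \citep{FHMV}. Algorithmic knowledge \citep{HMV} supplies the second notion by giving each agent a procedure for answering queries. Following \citet{Konolige}, \citet{Pucella} takes the procedure to be derivation in a deductive system. In his logic, $X_i\phi$ says that agent $i$ can derive $\phi$ from its observations, and $K_i\phi$ says that $\phi$ holds at all states where $i$ makes the same observations.

In an application, the deductive systems are given in advance. For instance, an analysis of a security protocol fixes the rules of the adversary \citep{DY} and asks what follows whatever messages are intercepted. The relevant decision problem is therefore satisfiability over fixed systems. The main complexity result of \citet[Theorem~5.3]{Pucella} states that this problem is NP-complete for a single agent, if the system is decidable in nondeterministic polynomial time and each state has polynomially many observations. For several agents with tractable systems, he mentions an EXPTIME upper bound and a PSPACE lower bound, and leaves open what the counterpart of that theorem should be.

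We know of no later work on these questions. \citet{HP} study algorithmic knowledge when the algorithm is unconstrained. \citet{Lorini} studies explicit belief as membership in a belief base, which need not be closed under any rules. \citet{ACRT} give an NP procedure for deducibility and nondeducibility constraints over subterm deduction systems. Their unknowns are messages in a given finite sequence, and they have no operators for implicit knowledge.

In this paper, we give a counterpart of Pucella's theorem that applies to arbitrary deductive systems, any fixed number of agents, and unbounded observations. Our starting point, in Section~\ref{s:names}, is that failing to derive a fact can limit what an agent has observed. A formula may even determine the agent's entire set of observations, in which case we call it a name. All the states that satisfy a name are indistinguishable to the agent, however far apart they otherwise are. Names thus resemble the nominals of hybrid logic, which are known to raise complexity \citep{ABM,Tobies}.

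Section~\ref{s:decision} contains the main theorem. It characterizes membership in NP for one agent and membership in NEXPTIME for several, and it shows that names separate the PSPACE case from the EXPTIME-hard case. Tractability of the deductive systems turns out not to determine the complexity. With two agents and polynomial-time systems, the problem can be PSPACE-complete, EXPTIME-complete, NEXPTIME-complete, or undecidable.

In Section~\ref{s:bounded}, we return to bounded observations, where the earlier statements need correction. Bounding the number of observations does not ensure decidability, even for local systems. If their total size is polynomially bounded and the systems are decidable in nondeterministic polynomial time, then the worst case is $\Sigma^p_2$-complete for one agent and NEXPTIME-complete for several.

In Section~\ref{s:horn}, we show that many systems need no bound on observations. We obtain NP-completeness for one agent and PSPACE-completeness for several, both for Dolev-Yao adversaries and for finite polynomial-time Horn theories that accept all observations and leave a function symbol unused. In Section~\ref{s:ax}, we axiomatize the logic of such Horn theories, whatever their complexity. The axiomatization is complete for the given systems, while Pucella's concerns the class of all their extensions. Proofs appear in the appendices.

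\section{Deductive Algorithmic Knowledge}\label{s:logic}

We recall the definitions of \citet{Pucella}. Fix a number $n\ge1$ of agents and a finite signature $\Sigma$. Throughout, $\Sigma$ contains a constant and a symbol of positive arity, so the set $T^g_\Sigma$ of ground terms is infinite. Its members are the \emph{primitive propositions}. Formulas are given by
\[\phi ::= p \mid \Ob_i(p)\mid \neg\phi\mid\phi\land\phi\mid K_i\phi\mid X_i\phi
\qquad(p\in T^g_\Sigma,\ 1\le i\le n).\]
The other connectives are abbreviations, and $L_i\phi$ stands for $\neg K_i\neg\phi$. The signature $\SKD$, disjoint from $\Sigma$, consists of $\op{true}$, $\op{false}$, $\ob_i$, $\op{not}$, $\op{and}$, $\op{know}_i$, and $\op{xknow}_i$. Replacing $\Ob_i,\neg,\land,K_i,X_i$ by the last five of these turns a formula $\phi$ into a ground term $\phi^T$. The size $\abs{\cdot}$ of a term or formula is its number of symbols.

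A \emph{deductive system} $D$ is a set of rules $t_1,\dots,t_k\der t$, where $k\ge0$ and the terms are over $\Sigma\cup\SKD$ and may contain variables. A \emph{deduction} from a set $\Gamma$ of ground terms is a finite sequence of ground terms, each belonging to $\Gamma$ or following from earlier ones by a ground instance of a rule. We write $\Gamma\vdash_D t$ if some deduction ends in $t$. The complexity of $D$ is that of deciding this relation for finite $\Gamma$. A system is \emph{local} if deductions can always be chosen so that every proper subterm of a term in them is a proper subterm of $t$ or of a member of $\Gamma$, or occurs in a rule. Finite local systems are decidable in polynomial time \citep{McAllester}.

Fix systems $\vec D=(D_1,\dots,D_n)$. An \emph{observation set} is a finite set $O\subseteq T^g_\Sigma$, and its \emph{total size} is $\sum_{p\in O}\abs{p}$. We write $O\vdash_i t$ for $\{\ob_i(p)\mid p\in O\}\vdash_{D_i}t$. A structure in the class $\cM_{\vec D}$ consists of a set of states $s=(e,O_1,\dots,O_n)$, where $e$ is arbitrary and the $O_i$ are observation sets, with a truth assignment to the primitive propositions at each state. Let $s\sim_i s'$ if the two states have the same $O_i$. The Boolean connectives have their usual meaning, and
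\begin{itemize}
\item[] $(M,s)\models\Ob_i(p)$ if $p\in O_i$;
\item[] $(M,s)\models X_i\phi$ if $O_i\vdash_i\phi^T$;
\item[] $(M,s)\models K_i\phi$ if $(M,s')\models\phi$ for all $s'\sim_i s$.
\end{itemize}
Let $\Sat(\vec D)$ be the set of formulas true at some state of some structure in $\cM_{\vec D}$. Hardness always refers to polynomial-time many-one reductions. We often drop the index of the agent when $n=1$.

\section{Descriptions and Names}\label{s:names}

An \emph{$i$-atom} is a formula $\Ob_i(p)$ or $X_i\psi$. An \emph{$i$-description} is a finite, possibly empty, conjunction of $i$-atoms and negated $i$-atoms. The truth of an $i$-description $\tau$ at a state depends only on $O_i$, and we say that $O_i$ \emph{realizes} $\tau$ if it makes $\tau$ true. Let $\#\tau\in\mathbb{N}\cup\{\infty\}$ be the number of observation sets that realize $\tau$. We consider three problems, each depending on $D_i$ alone:
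\begin{align*}
\Der_i&=\{(O,\psi)\mid O\vdash_i\psi^T\},\\
\Real_i&=\{\tau\mid\#\tau\ge1\},\\
\Count_i&=\{(\tau,N)\mid\#\tau\ge N\}.
\end{align*}
Here $\tau$ ranges over $i$-descriptions and $N$ is written in binary. The problem $\Real_i$ is a form of abduction \citep{KKT}: it asks for observations that explain some facts without yielding others.

A \emph{name} for agent $i$ is an $i$-description with exactly one realizer, and this realizer is said to be \emph{named}. If $\#\tau$ is finite, then every realizer of $\tau$ is named, since finitely many literals $\Ob_i(p)$ and $\neg\Ob_i(p)$ distinguish it from the others. Thus agent $i$ has no names if and only if every realizable $i$-description has infinitely many realizers.

\begin{example}\label{x:names}
Let $\Sigma=\{\op0,\op s\}$, with $\op s$ unary, and write $\bar k$ for the numeral $\op s^k(\op0)$. Consider the systems
\[D^{\rm any}=\{\ob_1(x)\der\op0\},\qquad D^{\rm down}=\{\ob_1(\op s(x))\der\ob_1(x)\}.\]
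Both are local. Under $D^{\rm any}$, agent 1 derives $\op0$ as soon as it observes anything, so $\neg X_1\op0$ names the empty set. Under $D^{\rm down}$, the formula $\neg X_1\Ob_1(\bar r)$ says that every observation is smaller than $\bar r$. It has $2^r$ realizers, and so every observation set is named.
\end{example}

The satisfiable formulas depend on the deductive systems only through the numbers $\#\tau$ (Lemma~\ref{l:pseudo}). A first consequence concerns the conjecture of \citet[footnote~3]{Pucella} that finiteness of the observation sets is inessential.

\begin{restatable}{theorem}{thminfinite}\label{t:infinite}
For all $n$ and $\vec D$, allowing infinite sets of observations at the states does not change $\Sat(\vec D)$.
\end{restatable}
\begin{proof}See Appendix~\ref{a:names}.\end{proof}

\section{Decision Procedures}\label{s:decision}

We can now state the main theorem. It places no bound on the observations, and the deductive systems need not be finite.

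\begin{restatable}{theorem}{thmmain}\label{t:main}
Let $\vec D=(D_1,\dots,D_n)$ be arbitrary deductive systems.
\begin{enumerate}
\item[(a)] If $n=1$, then $\Sat(\vec D)$ is NP-complete if and only if $\Real_1$ is in NP.
\item[(b)] If $n\ge2$ and no agent has a name, then $\Sat(\vec D)$ is PSPACE-complete if and only if every $\Real_i$ is in PSPACE.
\item[(c)] If $n\ge2$ and some agent has a name, then $\Sat(\vec D)$ is EXPTIME-hard. If, in addition, each agent has only finitely many named sets, then it is EXPTIME-complete if and only if every $\Real_i$ is in EXPTIME.
\item[(d)] If $n\ge2$, then $\Sat(\vec D)$ is in NEXPTIME if and only if every $\Count_i$ is, and it is decidable if and only if every $\Count_i$ is.
\end{enumerate}
\end{restatable}
\begin{proof}See Appendix~\ref{a:decision}.\end{proof}

In particular, suppose that $n\ge2$ and that PSPACE differs from EXPTIME. Then $\Sat(\vec D)$ is in PSPACE exactly when there are no names and every $\Real_i$ is in PSPACE. The lower bound in (c) adapts the spy-point method of hybrid logic \citep{BS,ABM}, with a named equivalence class in place of the spy point. The cardinality tests in (d) are reminiscent of those that \citet{HS} use for sets of agents.

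All three complexity classes occur for very small systems.

\begin{restatable}{theorem}{thmthree}\label{t:three}
Let $\Sigma=\{\op0,\op s\}$, $n\ge2$, and $D_2=\dots=D_n=\emptyset$. Then $\Sat(\vec D)$ is PSPACE-complete if $D_1=\emptyset$, EXPTIME-complete if $D_1=D^{\rm any}$, and NEXPTIME-complete if $D_1=D^{\rm down}$. With a single agent, all three systems give NP-complete problems.
\end{restatable}
\begin{proof}See Appendix~\ref{a:decision}.\end{proof}

Counting cannot be replaced by realizability in Theorem~\ref{t:main}(d). It may be easy to find one realizer and impossible to decide whether there is a second.

\begin{restatable}{theorem}{thmjump}\label{t:jump}
Let $\Sigma=\{\op0,\op s\}$. There is a finite system $D$, decidable in polynomial time, such that $\Sat(D)$ is NP-complete, while $\Sat(D,D_2,\dots,D_n)$ is undecidable for all $n\ge2$ and all $D_2,\dots,D_n$.
\end{restatable}
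\begin{proof}See Appendix~\ref{a:decision}.\end{proof}

\section{Bounded Observations}\label{s:bounded}

Theorems~5.3 and~5.4 of \citet{Pucella} assert NP-completeness when each state has at most $P(\abs\phi)$ observations, for a polynomial $P$. The first concerns systems decidable in nondeterministic polynomial time, and the second concerns local systems. Both fail as stated, because one observation can encode a whole computation.

\begin{restatable}{theorem}{thmundec}\label{t:undec}
For a suitable signature and a single agent, there is a finite local system $D$ such that $\Sat(D)$ is undecidable and the formulas valid in $\cM_D$ are not recursively enumerable. Satisfiability remains undecidable if states have at most $P(\abs\phi)$ observations, for any polynomial $P\ge1$.
\end{restatable}
\begin{proof}See Appendix~\ref{a:bounded}.\end{proof}

Pucella's proof actually uses a bound on the total size of the observations. Accordingly, let $\Sat^P(\vec D)$ be the set of formulas $\phi$ satisfiable in a structure of $\cM_{\vec D}$ whose observation sets each have total size at most $P(\abs\phi)$. With this reading his result for local systems holds. However, a formula $\neg X\psi$ calls for a certificate of nonderivability, which a system in NP need not provide. The first assertion below is the one that his method establishes.

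\begin{restatable}{theorem}{thmbounded}\label{t:bounded}
Let $P$ be a polynomial with $P(x)\ge x$.
\begin{enumerate}
\item[(a)] Let $n=1$. Then $\Sat^P(D)$ is NP-complete if $\Der$ is in $\mathrm{NP}\cap\mathrm{coNP}$, and it is in $\Sigma^p_2$ if $\Der$ is in NP. It is $\Sigma^p_2$-complete for some signature and some finite $D$ decidable in nondeterministic polynomial time.
\item[(b)] Let $n\ge2$. Then $\Sat^P(\vec D)$ is in NEXPTIME if every $\Der_i$ is in EXPTIME. It is NEXPTIME-complete for $\Sigma=\{\op0,\op s\}$ and $\vec D=(D^{\rm down},\emptyset,\dots,\emptyset)$.
\end{enumerate}
\end{restatable}
\begin{proof}See Appendix~\ref{a:bounded}.\end{proof}

So even with bounded total size, the NP bound of Pucella's Theorem~5.3 would imply $\mathrm{NP}=\mathrm{coNP}$. An EXPTIME bound for several tractable agents would imply $\mathrm{EXPTIME}=\mathrm{NEXPTIME}$.

\section{Horn Theories and Dolev-Yao Adversaries}\label{s:horn}

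We now identify systems for which unbounded observations cost nothing. We allow the agents to build compound formulas from what they have derived. An \emph{introduction rule} for agent $i$ is a rule whose conclusion is headed by a symbol of $\SKD$ other than $\ob_i$, and whose premises are proper subterms of the conclusion. Examples are $x,y\der\op{and}(x,y)$ and $x\der\op{xknow}_i(x)$.

A \emph{Horn system} for agent $i$ consists of
\begin{enumerate}
\item the rule $\ob_i(x)\der x$, by which the agent accepts all its observations;
\item a finite set $H_i$ of rules whose premises and conclusions are terms over $\Sigma$ other than variables;
\item finitely many introduction rules.
\end{enumerate}
A \emph{spare symbol} is a symbol of $\Sigma$ of positive arity that does not occur in $H_i$. Every finite definite logic program can serve as $H_i$, with its predicates read as symbols of $\Sigma$. It may use recursion, function symbols, and variables that occur only in premises. Adding one unused unary symbol to $\Sigma$ provides a spare symbol.

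\begin{restatable}{theorem}{thmhorn}\label{t:horn}
Let every $D_i$ be a Horn system with a spare symbol. Then no agent has a name. If $n=1$, then $\Sat(\vec D)$ is NP-complete if and only if $\Der_1$ is in coNP. If $n\ge2$, then it is PSPACE-complete if and only if every $\Der_i$ is in PSPACE.
\end{restatable}
\begin{proof}See Appendix~\ref{a:horn}.\end{proof}

The spare symbol cannot be omitted. Take $\Sigma=\{\op0,\op s\}$ and $H_1=\{\op s(\op s(x))\der\op s(x)\}$. For $r\ge1$, the formula $\neg X_1\bar r$ says that all observations are smaller than $\bar r$. With this formula in place of $\neg X_1\Ob_1(\bar r)$, the proof of Theorem~\ref{t:three} gives NEXPTIME-hardness for two agents.

The motivating example of \citet{Pucella} accepts only observations of received messages. Suppose that $\Sigma$ contains the unary symbols $\op{recv},\op{has},\op{constr},\op{inv}$ and the binary symbols $\op{encr},\op{conc}$. A \emph{Dolev-Yao system} for agent $i$ consists of finitely many introduction rules together with
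\[\begin{array}{ll}
\ob_i(\op{recv}(x))\der\op{recv}(x) & \op{has}(\op{inv}(y)),\op{has}(\op{encr}(x,y))\der\op{has}(x)\\
\op{recv}(x)\der\op{has}(x) & \op{has}(x)\der\op{constr}(x)\\
\op{has}(\op{conc}(x,y))\der\op{has}(x) & \op{constr}(x),\op{constr}(y)\der\op{constr}(\op{encr}(x,y))\\
\op{has}(\op{conc}(x,y))\der\op{has}(y)\quad & \op{constr}(x),\op{constr}(y)\der\op{constr}(\op{conc}(x,y)).
\end{array}\]
Here no spare symbol is needed.

\begin{restatable}{theorem}{thmdy}\label{t:dy}
If every $D_i$ is a Dolev-Yao system, then $\Sat(\vec D)$ is NP-complete for $n=1$ and PSPACE-complete for $n\ge2$.
\end{restatable}
\begin{proof}See Appendix~\ref{a:horn}.\end{proof}

Both proofs verify the hypotheses of Theorem~\ref{t:main} one agent at a time, so the two kinds of agents can be mixed.

\section{Axiomatizations}\label{s:ax}

Pucella's axiomatization $\AX_n$ consists of propositional reasoning, the S5 axioms and necessitation rule for each $K_i$, and the following axioms:
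\begin{itemize}
\item[X1.] $X_i\phi\rimp K_iX_i\phi$.
\item[X2.] $\Ob_i(p)\rimp X_i\Ob_i(p)$.
\item[X3.] $\Ob_i(p)\rimp K_i\Ob_i(p)$.
\end{itemize}
He adds, for each deduction rule, an axiom saying that explicit knowledge is closed under the rule. These axioms do not express nonderivability, so his completeness theorems for the full language refer to all systems that extend the given ones.\footnote{With several agents, names obstruct even this form of completeness, which is asserted in \citet[Theorem~6.3]{Pucella}. The formula $(\neg X_1\op0\land K_1p)\rimp K_2(\neg X_1\op0\rimp p)$ is valid whenever $D_1\supseteq D^{\rm any}$. It is not provable from $\AX_2$ and the closure axioms for $(D^{\rm any},\emptyset)$. Indeed, these all hold in a two-world Kripke structure where all atoms are false, only agent 1 distinguishes the worlds, and $p$ holds at exactly one world.} By Theorem~\ref{t:undec}, an effective axiomatization of $\cM_{\vec D}$ itself is impossible in general. We give one for Horn systems with spare symbols. It has three further axiom schemes:
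\begin{itemize}
\item[H1.] $\Ob_i(p)\rimp X_ip$, and $(X_ip_1\land\dots\land X_ip_k)\rimp X_ip$ for each instance $p_1,\dots,p_k\der p$ over $T^g_\Sigma$ of a rule in $H_i$.
\item[H2.] $X_i\Ob_i(p)\rimp\Ob_i(p)$.
\item[H3.] $X_i\psi\riff\bigvee(X_i\psi_1\land\dots\land X_i\psi_k)$, for $\psi$ neither a primitive proposition nor of the form $\Ob_i(p)$. The disjunction ranges over the instances $\psi_1^T,\dots,\psi_k^T\der\psi^T$ of the introduction rules of $D_i$.
\end{itemize}
Each introduction rule has at most one instance with conclusion $\psi^T$. Its premises are subterms of $\psi^T$, and hence translations of formulas.

It remains to say when a primitive proposition is not derivable. Let $F\subseteq T^g_\Sigma$ be finite and closed under subterms. A formula is \emph{over $F$} if all the primitive propositions in it, including those inside atoms, belong to $F$. Choose, in some fixed effective way, distinct terms $z_x\in T^g_\Sigma\setminus F$ headed by the spare symbol, one for each variable $x$ of $H_i$. An \emph{$F$-support} of a set $U\subseteq F$ is an instance of a rule of $H_i$ in which each variable $x$ takes a value in $F\cup\{z_x\}$, the conclusion is in $U$, and no premise is in $U$. There are finitely many $F$-supports. For all such $F$ and $U$, and every $i$-description $\tau$ over $F$, we have an inference rule:
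\begin{itemize}
\item[H4.] From $\tau\rimp\neg\Ob_i(p)$ for all $p\in U$, and $\tau\rimp\neg(X_ip_1\land\dots\land X_ip_k)$ for all $F$-supports $p_1,\dots,p_k\der p$ of $U$, infer $\tau\rimp\bigwedge_{p\in U}\neg X_ip$.
\end{itemize}
Axiom H3 is a completion in the sense of \citet{Clark}. Rule H4 is modeled on unfounded sets \citep{VRS} and loop formulas \citep{LZ}. The terms $z_x$ act as Skolem constants, so that finitely many supports represent all the ways of deriving a member of $U$.

\begin{restatable}{theorem}{thmax}\label{t:ax}
Let $n\ge1$, and let every $D_i$ be a Horn system with a spare symbol, not necessarily decidable. Then $\AX_n$ with H1--H4 is sound and complete with respect to $\cM_{\vec D}$.
\end{restatable}
\begin{proof}See Appendix~\ref{a:ax}.\end{proof}

\section{Conclusion}

The cost of reasoning about agents with fixed deductive systems is not determined by the cost of their deductions. For one agent, it depends on how hard it is to find observations with prescribed consequences. For several agents, it also depends on how many such sets of observations there are. Dolev-Yao systems and tractable Horn systems with a spare symbol are well behaved in both respects, and their logic is no harder than that of implicit knowledge.

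Theorem~\ref{t:main} does not assign a complete problem to every system. In particular, when there are infinitely many named sets and counting is in NEXPTIME, it leaves the complexity between EXPTIME and NEXPTIME. It would be interesting to relate the exact complexity to the number of sets having names of a given length.

\appendix

\section{Proofs for Section~\ref{s:names}}\label{a:names}

Fix a formula $\phi$, and let $\Sub(\phi)$ be its set of subformulas, with atoms treated as indivisible. An \emph{$i$-type} is a description that consists of each $i$-atom of $\Sub(\phi)$ or its negation. Every observation set realizes exactly one $i$-type.

A \emph{pseudo-structure} is a Kripke structure with equivalence relations $\approx_1,\dots,\approx_n$ in which the atoms of $\Sub(\phi)$ are treated as propositional letters, and the $i$-atoms have constant truth values on each $\approx_i$-class. Thus each such \emph{$i$-class} has an $i$-type. The pseudo-structure is \emph{admissible} if, for every $i$ and every $i$-type $\tau$ with $\#\tau$ finite, at most $\#\tau$ of the $i$-classes have type $\tau$. The \emph{$i$-view} of a world is the list of truth values there of the $i$-atoms and the formulas $K_i\psi$ in $\Sub(\phi)$.

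\begin{lemma}\label{l:pseudo}
The following are equivalent:
\begin{enumerate}
\item $\phi\in\Sat(\vec D)$;
\item $\phi$ holds at a world of an admissible pseudo-structure;
\item $\phi$ holds at a world of an admissible pseudo-structure with at most $2^{\abs\phi}$ worlds.
\end{enumerate}
\end{lemma}
\begin{proof}
$(1)\rimp(2)$: A structure is a pseudo-structure. It is admissible because distinct $i$-classes have distinct observation sets.

$(2)\rimp(3)$: We use filtration. Identify worlds that agree on $\Sub(\phi)$, and relate two of the resulting worlds by $\approx_i$ if they have the same $i$-view. Truth of members of $\Sub(\phi)$ is preserved, by induction. Indeed, if $K_i\psi$ held at $w$, then $K_i\psi$, and hence $\psi$, held at every world with the same $i$-view. If it failed, then $\psi$ failed at a world of the same $i$-class, and that world has the same $i$-view. Each old $i$-class maps into a single new class of the same type, and every new class arises in this way. So the number of classes of each type does not increase.

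$(3)\rimp(1)$: Assign to the $i$-classes of each type distinct realizers of that type. Classes of different types then receive different sets as well. Replace each world $w$ by the state $(w,O_1,\dots,O_n)$, where $O_i$ is assigned to the $i$-class of $w$. Then $\sim_i$ coincides with $\approx_i$, and the atoms keep their truth values.
\end{proof}

\thminfinite*
\begin{proof}[Proof of Theorem~\ref{t:infinite}]
Suppose that an infinite set $O$ makes an $i$-description $\tau$ true. Since deductions are finite, some finite $O_0\subseteq O$ makes the positive conjuncts true. By monotonicity, every finite set between $O_0$ and $O$ realizes $\tau$, so $\#\tau=\infty$. Hence a structure that uses infinite sets of observations is still an admissible pseudo-structure, and Lemma~\ref{l:pseudo} applies.
\end{proof}

\section{Proofs for Section~\ref{s:decision}}\label{a:decision}

We use the following known results.
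\begin{itemize}
\item Satisfiability in multiagent S5 is PSPACE-complete for two or more agents \citep{HM}.
\item Given formulas $\alpha,\beta$ of the basic modal logic K, it is EXPTIME-complete to decide whether some Kripke model makes $\alpha$ true at some world and $\beta$ true at all worlds. If there is such a model, there is a finite one \citep{Spaan,BRV}.
\item Given a Boolean circuit $C$ with $2r$ inputs, it is NEXPTIME-complete to decide whether $\{0,1\}^r$ can be colored with three colors so that $x$ and $y$ have different colors whenever $C(x,y)=1$ \citep{PY}.
\item There is a deterministic two-counter machine for which it is undecidable, given $k$, whether it halts when started with counters $k$ and $0$ \citep{Minsky}.
\end{itemize}
We fix such a machine, with states $1,\dots,f$, initial state $1$, and halting state $f$. We write its transitions as patterns $(q,u,v)\to(q',u',v')$. For the first counter, these have the forms $(q,x,y)\to(q',\op s(x),y)$, $(q,\op s(x),y)\to(q',x,y)$, and $(q,\op0,y)\to(q',\op0,y)$. The forms for the second counter are symmetric. No transition applies in state $f$, and exactly one applies to every other configuration.

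Two of our reductions use a variant of the binary tree formula of \citet{Ladner}. Let $m$ be odd, and let $\ell_1,\dots,\ell_m,b_1,\dots,b_m$ be distinct primitive propositions. Put $j(k)=1$ for odd $k$ and $j(k)=2$ for even $k$. Let $\Box_k\psi$ stand for $K_{j(k)}(\ell_k\rimp\psi)$, and $\Diamond_k\psi$ for $\neg\Box_k\neg\psi$. Define $\Tree(\theta)$ to be
\[\Box_1\cdots\Box_m\theta\land\bigwedge_{k=1}^m\Box_1\cdots\Box_{k-1}\bigl(\Diamond_k\Box_{k+1}\cdots\Box_mb_k\land\Diamond_k\Box_{k+1}\cdots\Box_m\neg b_k\bigr).\]
Its size is polynomial in $m$ and $\abs\theta$, for a suitable choice of the primitive propositions.

A \emph{tree with probes} is a structure built as follows. Its \emph{nodes} are the binary strings of length at most $m$. The proposition $\ell_k$ holds exactly at the nodes of length $k$, and at a leaf the values of $b_1,\dots,b_m$ spell that leaf. For each string $u$ of length $k-1<m$, the set $\{u,u0,u1\}$ is a $j(k)$-class. The remaining classes of agents 1 and 2 are singletons. In particular, since $m$ is odd, no other node is in the 2-class of a leaf. We then add finitely many states, the \emph{probes}. Each probe joins the 2-class of a leaf and has a prescribed observation set for agent 1. The 2-classes receive distinct observation sets. So do the 1-classes of nodes, avoiding the sets prescribed for the probes. Other agents observe nothing.

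\begin{lemma}\label{l:tree}
If $\Tree(\theta)$ holds at a state of a structure, then each assignment to $b_1,\dots,b_m$ occurs at some state satisfying $\theta$. Conversely, if $\theta$ holds at all the leaves of a tree with probes, then $\Tree(\theta)$ holds at the root.
\end{lemma}
\begin{proof}
Given an assignment, follow at step $k$ the diamond $\Diamond_k$ that corresponds to its $k$th bit. The state reached after $m$ steps satisfies $\theta$ and has all the chosen bits. For the converse, observe that at a node of length $k-1$, the operator $\Box_k$ ranges over exactly the two children.
\end{proof}

For a primitive proposition $q$, we write $[q]\psi$ for $K_2(q\rimp\psi)$. Propositions used in this way mark probes, and are taken to be false at all nodes.

\thmmain*
\begin{proof}[Proof of Theorem~\ref{t:main}]
A description is realizable if and only if it is satisfiable, which gives the ``only if'' directions of (a)--(c). For a formula without atoms, the only type is the empty conjunction, and every pseudo-structure is admissible. By Lemma~\ref{l:pseudo}, $\Sat(\vec D)$ is therefore NP-hard, and it is PSPACE-hard if $n\ge2$. We prove the remaining claims in turn.

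\medskip\noindent\emph{Upper bound in (a).}
If $\phi$ holds at a state $s$, keep only $s$ and, for each $K\psi\in\Sub(\phi)$ false at $s$, one state of the same class that falsifies $\psi$. This preserves the truth values of $\Sub(\phi)$. So it suffices to guess a pseudo-structure with one class and at most $\abs\phi$ worlds, evaluate $\phi$, and verify that the type of the class is in $\Real_1$.

\medskip\noindent\emph{Upper bound in (b).}
Since there are no names, a pseudo-structure is admissible exactly when all the types occurring in it are realizable. We add this test to a depth-first search in the style of \citet{HM}.

Let $\Phi_k$ consist of the members of $\Sub(\phi)$ whose nesting depth of $K$ operators is at most $k$, where atoms have depth $0$. Let $d$ be the depth of $\phi$. A \emph{$k$-assignment} is a map $a:\Phi_k\to\{0,1\}$ that respects the Boolean connectives, satisfies $a(K_i\psi)\le a(\psi)$, and has a realizable $i$-type for every $i$. For $0\le j\le n$, call $a$ \emph{$j$-good} if, for every $i\ne j$ and every $K_i\psi\in\Phi_k$ with $a(K_i\psi)=0$, there is an $i$-good $(k-1)$-assignment $b$ such that
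\begin{itemize}
\item $b(\psi)=0$;
\item $b(\chi)=1$ whenever $K_i\chi\in\Phi_k$ and $a(K_i\chi)=1$;
\item $b$ agrees with $a$ on the $i$-atoms and on the formulas $K_i\chi\in\Phi_{k-1}$.
\end{itemize}
This is a recursion on $k$, and the condition is vacuous for $k=0$. It can be evaluated in polynomial space, since its depth is at most $\abs\phi$ and every $\Real_i$ is in PSPACE. We claim that $\phi$ is satisfiable if and only if some $0$-good $d$-assignment gives $\phi$ the value $1$.

By induction on $k$, the truth values of $\Phi_k$ at any state of a structure form a $k$-assignment that is $j$-good for all $j$. This proves one direction.

For the other, unfold the recursion into a finite tree, calling each chosen $b$ an $i$-child of $a$. An $i$-child has no $i$-children. Let each node that is not an $i$-child form an $i$-class together with its $i$-children. This gives an admissible pseudo-structure. We show by induction on formulas that, at each node, every formula in the domain of its assignment has the assigned truth value. Consider $K_i\chi$ at a node $c$, whose $i$-class consists of $a$ and the $i$-children of $a$. Then $c(K_i\chi)=a(K_i\chi)$, and $\chi$ is in the domain of every assignment in the class. If $a(K_i\chi)=1$, all of them give $\chi$ the value $1$. Otherwise some $i$-child gives it the value $0$. The induction hypothesis for $\chi$ settles both cases.

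\medskip\noindent\emph{Lower bound in (c).}
We may assume that agent 1 has a name $\nu$. Given $\alpha$ and $\beta$ in the basic modal language, regard their letters as primitive propositions, and let $q$ be a further one. Let $\psi\mapsto\psi^*$ fix letters, commute with the Boolean connectives, and satisfy
\[(\Box\psi)^*=K_2\bigl(q\rimp K_1(\neg q\rimp K_2(\nu\rimp\psi^*))\bigr).\]
We claim that $\nu\land\alpha^*\land K_1\beta^*$ is satisfiable if and only if some Kripke model makes $\alpha$ true somewhere and $\beta$ true everywhere.

Suppose that the formula holds at $s$. Let $W$ be the set of states satisfying $\nu$. For $w,w'\in W$, put $wRw'$ if $w\sim_2a\sim_1b\sim_2w'$ for some states $a$ and $b$ with $q$ true at $a$ and false at $b$. By induction, $\psi$ holds at $w$ in $(W,R)$ if and only if $\psi^*$ holds at the state $w$. So $\alpha$ holds at $s$. Since $\nu$ is a name, $w\sim_1s$ for all $w\in W$, and so $\beta$ holds throughout $W$.

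Conversely, let $(W,R)$ be a finite model as required. Take as states the members of $W$, with their valuations, and two new states $a_e,b_e$ for each edge $e\in R$. Make $q$ true exactly at the states $a_e$. The 1-classes are $W$ and the pairs $\{a_e,b_e\}$. The 2-class of $w\in W$ consists of $w$, the $a_e$ for edges leaving $w$, and the $b_e$ for edges entering $w$. Give $W$ the set named by $\nu$, and give the other 1-classes distinct other sets. Give the 2-classes distinct sets, and let other agents observe nothing. Then $\nu$ holds exactly on $W$, and the relation defined in the previous paragraph is $R$. Hence the formula holds at any world satisfying $\alpha$.

\medskip\noindent\emph{Upper bound in (c).}
For each agent, fix one name $\nu$ for each named set. Let $c$ be the total number of these names, which is a constant. Conjoin the tautologies $\nu\lor\neg\nu$ to $\phi$. Call a realizable $i$-type \emph{rigid} if it contains all the conjuncts of one of the names fixed for $i$. There are at most $c$ rigid types, and each has one realizer. Any other realizable type has no named realizer, and so has infinitely many realizers.

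We use the elimination method of \citet{Pratt}. List all the $d$-assignments, defined as in (b). For each $i$ and each rigid $i$-type $\tau$, choose an $i$-view, and discard the assignments that have $i$-type $\tau$ and a different $i$-view. Then repeatedly discard any assignment $a$ for which there is a formula $K_i\psi$ with $a(K_i\psi)=0$ but no remaining $b$ with the same $i$-view and $b(\psi)=0$. Accept if, for some choice of views, a remaining assignment gives $\phi$ the value $1$. There are at most $2^{c\abs\phi}$ choices, so this takes exponential time.

Suppose that the procedure accepts. Relate the remaining assignments by equality of $i$-views. As in Lemma~\ref{l:pseudo}, every formula of $\Sub(\phi)$ has its assigned value in the resulting pseudo-structure. All types in it are realizable and each rigid type has at most one class, so it is admissible. Conversely, in a structure satisfying $\phi$, all the states of a given rigid $i$-type lie in one $i$-class and share an $i$-view. If these views are chosen, no assignment that occurs in the structure is ever discarded.

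\medskip\noindent\emph{Part (d).}
Guess a pseudo-structure with at most $2^{\abs\phi}$ worlds and check that $\phi$ holds at some world. For each $i$-type $\tau$ that occurs in $N\ge1$ classes, verify that $(\tau,N)\in\Count_i$. There are exponentially many tests, each of polynomial length, and only positive answers are needed. By Lemma~\ref{l:pseudo}, this is a NEXPTIME procedure if every $\Count_i$ is in NEXPTIME. Exhaustive search gives a decision procedure if they are all decidable.

For the converse, we reduce $\Count_1$ to $\Sat(\vec D)$ in polynomial time; the other agents are symmetric. Given $(\tau,N)$, let $m$ be the least odd number with $N<2^m$. Let $\lambda$ be a Boolean formula of polynomial size saying that $b_1\cdots b_m$ is the binary notation of a number below $N$. With a new proposition $q$, let $\theta$ be
\[\lambda\rimp\Bigl(L_2q\land[q]\tau\land\bigwedge_{k=1}^m\bigl((b_k\rimp[q]K_1b_k)\land(\neg b_k\rimp[q]K_1\neg b_k)\bigr)\Bigr).\]
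Suppose that $\Tree(\theta)$ is satisfiable. By Lemma~\ref{l:tree}, for each $v<N$ there is a state satisfying $\tau$ at which agent 1 implicitly knows that the bits spell $v$. These states lie in distinct 1-classes, so $\#\tau\ge N$. Conversely, let $O^0,\dots,O^{N-1}$ be distinct realizers of $\tau$. Attach to each leaf $v<N$ one probe, at which $q$ holds, the bits spell $v$, and agent 1 observes $O^v$. Each probe is alone in its 1-class, so $\theta$ holds at all leaves, and $\Tree(\theta)$ is satisfiable.
\end{proof}

\thmthree*
\begin{proof}[Proof of Theorem~\ref{t:three}]
Consider any of the three systems, and a description $\tau$ whose numerals are at most $\bar k$, where $k=\abs\tau$. Whether $O$ realizes $\tau$ depends only on $O\cap\{\bar0,\dots,\bar k\}$ and on whether $O$ contains a larger numeral. So it suffices to examine the subsets of $\{\bar0,\dots,\overline{k+1}\}$. If one containing $\overline{k+1}$ realizes $\tau$, then $\#\tau=\infty$, and otherwise all the realizers are among these subsets. Hence $\Real_i$ is in NP and $\Count_i$ is in PSPACE.

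For the empty system, adding a large numeral to a realizer gives another realizer, so there are no names. For $D^{\rm any}$ the same is true of nonempty realizers, so $\emptyset$ is the only named set. Theorem~\ref{t:main} now gives everything except the NEXPTIME lower bound.

Let $C$ be a circuit with $2r$ inputs, $r\ge1$, and put $m=2r+1$. Identify $x\in\{0,1\}^r$ with the set $O^x=\{\overline{k-1}\mid x_k=1\}$. Take a new proposition for each gate, with $\mathit{out}$ for the output gate. Let $\gamma$ say that these propositions have the values of the gates on input $b_1,\dots,b_{2r}$. Let $q_0,q_1$ be new propositions, and let $\kappa_1,\kappa_2,\kappa_3$ be satisfiable, mutually exclusive Boolean combinations of two more. Let $\theta$ be the conjunction of $\gamma$ and the following formulas, for $h\in\{0,1\}$ and $1\le k\le r$:
\begin{gather*}
L_2q_h\land[q_h]\neg X_1\Ob_1(\bar r),\\
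\bigl(b_{hr+k}\rimp[q_h]\Ob_1(\overline{k-1})\bigr)\land\bigl(\neg b_{hr+k}\rimp[q_h]\neg\Ob_1(\overline{k-1})\bigr),\\
\mathit{out}\rimp\bigvee_{a\ne a'}\bigl([q_0]K_1\kappa_a\land[q_1]K_1\kappa_{a'}\bigr).
\end{gather*}

Suppose that $\Tree(\theta)$ holds somewhere in a structure. Give $x$ the color $a$ if $K_1\kappa_a$ holds at some state where agent 1 has the observation set $O^x$. There is at most one such $a$, since these states form one 1-class. If there is none, use color 1. Now let $C(x,y)=1$. By Lemma~\ref{l:tree}, some state satisfies $\theta$ and has $xy$ as its first $2r$ bits. Its 2-class contains a state satisfying $q_0$ and a state satisfying $q_1$. By Example~\ref{x:names} and the first two lines above, the observation sets of agent 1 at these states are exactly $O^x$ and $O^y$. By the third line, $x$ and $y$ have different colors.

Conversely, take a proper coloring. To each leaf that begins with $xy$, attach two probes. The first satisfies $q_0\land\neg q_1$, has observation set $O^x$ for agent 1, and satisfies $\kappa_a$ for the color $a$ of $x$. The second is defined symmetrically from $q_1$ and $y$. The 1-class of a probe contains only probes of the same color. So $\theta$ holds at every leaf once the gate propositions are set correctly, and $\Tree(\theta)$ is satisfiable.
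\end{proof}

\thmjump*
\begin{proof}[Proof of Theorem~\ref{t:jump}]
For $0\le q\le f$, write $\langle q;t_1,t_2,t_3\rangle$ for the term
\[\op{and}\bigl(\op s^{q+1}(\op{true}),\op{and}(t_1,\op{and}(t_2,t_3))\bigr).\]
No such term is the translation of a formula, because $\op{true}$ occurs under $\op s$. The system $D$ has the rules
\begin{align*}
\ob_1(x),\ob_1(y)&\der\langle0;x,x,y\rangle\\
\langle0;x,\op s(y),\op s(z)\rangle&\der\langle0;x,y,z\rangle\\
\langle0;x,\op0,\op s(z)\rangle&\der\langle1;x,\op0,z\rangle\\
\langle q;u,v,\op s(z)\rangle&\der\langle q';u',v',z\rangle&&\text{for each transition $(q,u,v)\to(q',u',v')$}\\
\langle q;x,y,\op0\rangle&\der\op0&&\text{for $1\le q\le f$.}
\end{align*}
Each bracketed term has at most one immediate consequence, and its last component shrinks at every step. So all the consequences of a finite set of ground terms can be listed in polynomial time.

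Say that numbers $k<l$ \emph{clash} if the machine, started with counters $k$ and $0$, runs for at least $l-k-1$ steps. Then $O\vdash_1\op0$ if and only if $O$ contains the numerals of a clashing pair. The only other translations of formulas derivable from $O$ are the terms $\ob_1(p)$ with $p\in O$.

Given a description $\tau$, let $A$ be the set of $p$ such that $\Ob_1(p)$ or $X_1\Ob_1(p)$ is a conjunct. If $X_1\op0$ is a conjunct, add to $A$ two consecutive numerals larger than those in $\tau$; consecutive numbers always clash. If $\tau$ has any realizer, then the resulting set is one. So $\Real_1$ is decidable in polynomial time, and $\Sat(D)$ is NP-complete by Theorem~\ref{t:main}(a).

The description $\Ob_1(\bar k)\land\bigwedge_{j<k}\neg\Ob_1(\bar j)\land\neg X_1\op0$ is realized by $\{\bar k\}$. It has a second realizer if and only if some $l>k$ does not clash with $k$, that is, if and only if the machine halts on $k$. So $\Count_1$ is undecidable, and Theorem~\ref{t:main}(d) applies.
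\end{proof}

\section{Proofs for Section~\ref{s:bounded}}\label{a:bounded}

\thmundec*
\begin{proof}[Proof of Theorem~\ref{t:undec}]
Let $\Sigma$ consist of $\op0$, $\op s$, and binary symbols $\op{pair},\op c_1,\dots,\op c_f$. Let $D$ have the rules
\[\begin{array}{ll}
\ob(\op{pair}(x,y))\der\ob(x)\qquad & \ob(\op c_f(x,y))\der\op c_f(x,y)\\
\ob(\op{pair}(x,y))\der\ob(y) & \ob(\op c_q(u,v)),\op c_{q'}(u',v')\der\op c_q(u,v),
\end{array}\]
the last for each transition $(q,u,v)\to(q',u',v')$. In every instance of a rule, each proper subterm of the conclusion is a proper subterm of a premise. So $D$ is local.

By induction on deductions, if $O\vdash\op c_q(\bar a,\bar b)$, then the machine halts from the configuration $(q,a,b)$. Conversely, suppose that it halts on $k$, and use $\op{pair}$ to combine all the configurations of the run into one term $p$. Then $\{p\}\vdash\op c_1(\bar k,\op0)$, by working backward along the run. Hence $X\op c_1(\bar k,\op0)$ is satisfiable if and only if the machine halts on $k$, and in that case one observation suffices. Its negation is valid if and only if the machine does not halt on $k$, and the set of such $k$ is not recursively enumerable.
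\end{proof}

\thmbounded*
\begin{proof}[Proof of Theorem~\ref{t:bounded}]
(a) Propositional logic gives NP-hardness. For the upper bounds, guess a single class of at most $\abs\phi$ states, as in Theorem~\ref{t:main}(a), together with an observation set of total size at most $P(\abs\phi)$. Evaluating $\phi$ takes at most $\abs\phi$ queries to $\Der$. This is an NP procedure if both answers can be certified, and a $\Sigma^p_2$ procedure if $\Der$ is in NP.

For $\Sigma^p_2$-hardness, let $\Sigma$ have the constant $\op0$, the unary symbols $\op s,\op t,\op f,\op o,\op{ex}$, and the binary symbols $\op v,\op{cj},\op{dj}$. Let $D$ have the following rules, where $x,y,a$ are variables and $\op b$ ranges over $\{\op t,\op f\}$:
\[\begin{array}{ll}
\ob(x)\der x & \op v(x,a),\op v(y,a)\der\op v(\op{cj}(x,y),a)\\
\op o(x)\der\op v(\op o(x),a) & \op v(x,a)\der\op v(\op{dj}(x,y),a)\\
{}\der\op v(\op b(\op0),\op b(a)) & \op v(y,a)\der\op v(\op{dj}(x,y),a)\\
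\op v(x,a)\der\op v(\op s(x),\op b(a))\qquad & \op v(x,\op b(a))\der\op v(\op{ex}(x),a).
\end{array}\]
To decide $\Gamma\vdash_Dt$, first close $\Gamma$ under $\ob(x)\der x$, which adds only subterms. All the other rules have conclusions headed by $\op v$, and premises no larger than the conclusion. The first arguments of their $\op v$-premises occur at disjoint positions strictly inside the first argument of the conclusion. So a derivation tree for $t$ by these rules has $O(\abs t)$ nodes, each of size at most $\abs t$. Hence $D$ is decidable in nondeterministic polynomial time.

Deciding $\exists\vec y\,\forall\vec w\,\neg\chi$, for $\chi$ in conjunctive normal form, is $\Sigma^p_2$-complete \citep{Stockmeyer}. Let $\vec w=w_0,\dots,w_{m-1}$. Encode $w_k$ by $\op s^k(\op t(\op0))$ and $\neg w_k$ by $\op s^k(\op f(\op0))$. Encode $y_k$ by $y_k^+=\op o(\op s^k(\op t(\op0)))$ and $\neg y_k$ by $y_k^-=\op o(\op s^k(\op f(\op0)))$. Using $\op{cj}$ and $\op{dj}$ for the connectives, we obtain a term $\hat\chi$. Put $G=\op v(\op{ex}^m(\hat\chi),\op0)$.

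For an assignment $\alpha$ to $\vec y$, let $O_\alpha$ be the set of codes of the literals that it makes true. Represent an assignment $\beta$ to $\vec w$ by $a=\op b_0(\cdots\op b_{m-1}(\op0)\cdots)$, where $\op b_k$ is $\op t$ or $\op f$ according to the value of $w_k$. By induction on $\chi$, we have $O_\alpha\vdash\op v(\hat\chi,a)$ if and only if $\alpha$ and $\beta$ satisfy $\chi$. So $O_\alpha\vdash G$ if and only if some $\beta$ satisfies $\chi$ together with $\alpha$. Now consider
\[\bigwedge_k\bigl(\Ob(y_k^+)\lor\Ob(y_k^-)\bigr)\land\neg XG.\]
Any observation set that satisfies this formula contains some $O_\alpha$, which also satisfies it, by monotonicity. The total size of $O_\alpha$ is at most the size of the formula. So the formula is in $\Sat^P(D)$ if and only if $\exists\vec y\,\forall\vec w\,\neg\chi$.

(b) Lemma~\ref{l:pseudo} and its proof remain valid if we allow, and count, only observation sets of total size at most $P(\abs\phi)$. There are exponentially many such sets, so the counts can be computed in exponential time. Guessing a pseudo-structure gives the upper bound.

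For the lower bound, use the reduction of Theorem~\ref{t:three}. The tree has fewer than $2^{m+1}$ nodes, so its classes can be given sets of the form $Y\cup\{\overline{m+1}\}$ with $Y\subseteq\{\bar0,\dots,\bar m\}$. These differ from the sets $O^x$, and all the sets used have total size at most $(m+2)^2$. Pad the formula with tautologies until it has at least that size.
\end{proof}

\section{Proofs for Section~\ref{s:horn}}\label{a:horn}

Fix an agent $i$. In this appendix and the next, $F$ is a finite set of primitive propositions closed under subterms. Two observation sets \emph{agree on $F$} if they contain the same members of $F$ and derive the same members of $F$.

\begin{lemma}\label{l:agree}
In a Horn system or a Dolev-Yao system, observation sets that agree on $F$ realize the same descriptions over $F$.
\end{lemma}
\begin{proof}
By induction on deductions, the only terms headed by $\ob_i$ that are derivable from $O$ are the $\ob_i(p)$ with $p\in O$. Let $\psi$ be over $F$. A subterm of $\psi^T$ belongs to $F$, or is $\ob_i(p)$ with $p\in F$, or is headed by another symbol of $\SKD$. In the last case it can be derived only by an introduction rule, from its proper subterms. By induction, the two sets derive the same subterms of $\psi^T$.
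\end{proof}

Now let $D_i$ be a Horn system with spare symbol $g$, and let $\cl(\Gamma)$ be the closure of $\Gamma$ under the ground instances of $H_i$. The terms derivable from $O$ that are headed by a symbol of $\Sigma$ are exactly the members of $\cl(O)$.

The following construction replaces an arbitrary observation set $O$ by a small one. It keeps only the last step in the derivation of each member of $F$, and lets the agent observe generic versions of the premises that lie outside $F$.

Fix a deduction from $O$ by the rules of $H_i$ that contains all of $\cl(O)\cap F$. Let $p_1,\dots,p_m$ be the members of $(\cl(O)\cap F)\setminus O$, in order of first occurrence. The first occurrence of $p_j$ is obtained from a rule $R_j$ by a substitution $\rho_j$. Choose any distinct primitive propositions $z_{j,x}\notin F$ headed by $g$, for $j\le m$ and $x$ a variable of $R_j$, and put
\[\rho'_j(x)=\begin{cases}\rho_j(x)&\text{if $\rho_j(x)\in F$}\\ z_{j,x}&\text{otherwise.}\end{cases}\]
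Let $O'$ consist of $O\cap F$ and those premises of the instances $\rho'_j(R_j)$ that are not in $F$. All these terms are primitive propositions.

\begin{lemma}\label{l:small}
The sets $O$ and $O'$ agree on $F$. Moreover, $\rho'_j(R_j)$ has conclusion $p_j$, and each of its premises is in $O'$ or among $p_1,\dots,p_{j-1}$.
\end{lemma}
\begin{proof}
Define a map $h$ on ground terms from the root downward. Put $h(z_{j,x})=\rho_j(x)$, and for every other term put $h(\op a(t_1,\dots,t_k))=\op a(h(t_1),\dots,h(t_k))$. No $z_{j,x}$ is a subterm of a member of $F$, so $h$ fixes $F$ pointwise. Since $g$ does not occur in $H_i$, we have $h(\rho(t))=(h\circ\rho)(t)$ for every term $t$ of a rule in $H_i$ and every ground substitution $\rho$. Therefore $h$ maps instances of rules to instances of rules, and $h(\cl(\Gamma))\subseteq\cl(h(\Gamma))$ for all $\Gamma$. Also, $h(\rho'_j(t))=\rho_j(t)$ for every term $t$ of $R_j$.

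Let $t$ be a premise or the conclusion of $R_j$. If $\rho_j(t)\in F$, then the variables of $t$ take values in $F$, so $\rho'_j(t)=\rho_j(t)$. If $\rho'_j(t)\in F$, then applying $h$ gives the same equation. Thus the conclusion of $\rho'_j(R_j)$ is $p_j$, and each of its premises in $F$ is also a premise of $\rho_j(R_j)$. Such a premise occurs before $p_j$ in the deduction, so it is in $O\cap F$ or among $p_1,\dots,p_{j-1}$. This proves the second claim, and hence $\cl(O)\cap F\subseteq\cl(O')$.

Conversely, $h(O')\subseteq\cl(O)$. So if $p\in\cl(O')\cap F$, then $p=h(p)\in\cl(h(O'))\subseteq\cl(O)$. Finally, $O'\cap F=O\cap F$ by construction.
\end{proof}

\thmhorn*
\begin{proof}[Proof of Theorem~\ref{t:horn}]
Let $O$ realize an $i$-description $\tau$, and let $F$ be the set of subterms of the primitive propositions in $\tau$. If $z\notin F$ is a primitive proposition headed by $g$, then it matches no premise in $H_i$, so $\cl(O\cup\{z\})=\cl(O)\cup\{z\}$. By Lemma~\ref{l:agree}, $O\cup\{z\}$ realizes $\tau$. Thus $\#\tau=\infty$, and there are no names.

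By Lemmas~\ref{l:agree} and~\ref{l:small}, $O'$ also realizes $\tau$. The rules are fixed, $m\le\abs\tau$, and the $z_{j,x}$ can be chosen of size $O(\abs\tau)$. So $O'$ has polynomial total size. For each conjunct $X_i\psi$ of $\tau$, the term $\psi^T$ also has a deduction of polynomial size: list the hypotheses $\ob_i(p)$ for $p\in O'$, the members of $O'$, the terms $p_1,\dots,p_m$, and then the derivable subterms of $\psi^T$ in order of size.

If $\Der_i$ is in coNP, we decide $\Real_i$ in NP as follows. Guess $O'$ and these deductions, check the conjuncts $\Ob_i(p)$ and $\neg\Ob_i(p)$ directly, and certify nonderivability for the conjuncts $\neg X_i\psi$. If $\Der_i$ is in PSPACE, we decide $\Real_i$ in PSPACE by trying all sets of polynomial total size. Conversely, by monotonicity, $O\nvdash_i\psi^T$ if and only if $\bigwedge_{p\in O}\Ob_i(p)\land\neg X_i\psi$ is realizable. So the complement of $\Der_i$ reduces to $\Real_i$. Parts (a) and (b) of Theorem~\ref{t:main} complete the proof.
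\end{proof}

\thmdy*
\begin{proof}[Proof of Theorem~\ref{t:dy}]
A term $\op{recv}(t)$ is derivable from $O$ if and only if it belongs to $O$. A term $\op{has}(t)$ is derivable only if $t$ is a subterm of an observation, so these terms can be found by saturation. Derivability of $\op{constr}(t)$ is determined recursively by that of the terms $\op{has}(t')$ for subterms $t'$ of $t$. No other primitive proposition is derivable. Introduction rules are likewise handled by recursion on subterms, so $\Der_i$ is decidable in polynomial time.

Let $O$ realize $\tau$, and let $F$ be as in the previous proof. Put $U=\{t\in F\mid O\vdash_i\op{has}(t)\}$. Choose a primitive proposition $z\notin F$, put $J=\op{inv}(z)$, and let
\[O'=(O\cap F)\cup\{\op{recv}(J)\}\cup\{\op{recv}(\op{conc}(t,J))\mid t\in U\}.\]
We claim that $O'\vdash_i\op{has}(t)$ if and only if $t$ belongs to
\[W=U\cup\{J\}\cup\{\op{conc}(t',J)\mid t'\in U\}.\]
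Every member of $W$ is received or obtained by one projection. Conversely, $W$ contains every message received in $O'$, and it is closed under the two projections. For decryption, suppose that $\op{encr}(t,k)$ and $\op{inv}(k)$ are in $W$. The first must be in $U$, so $t,k\in F$. Then $k\ne z$, so $\op{inv}(k)$ is also in $U$, and hence $t\in U$. This proves the claim.

Since $O'\cap F=O\cap F$ and $W\cap F=U$, the first paragraph shows that $O$ and $O'$ agree on $F$. By Lemma~\ref{l:agree}, $O'$ realizes $\tau$. Taking $z$ of size $O(\abs\tau)$ gives a realizer of polynomial total size, so $\Real_i$ is in NP. Taking $z$ arbitrarily large gives infinitely many realizers, so there are no names. Now apply parts (a) and (b) of Theorem~\ref{t:main}.
\end{proof}

\section{Proofs for Section~\ref{s:ax}}\label{a:ax}

Assume the hypotheses of Theorem~\ref{t:ax}. A formula is \emph{consistent} if its negation is not provable in $\AX_n$ with H1--H4.

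\begin{lemma}\label{l:consistent}
Every consistent $i$-description is realizable.
\end{lemma}
\begin{proof}
Let $\tau$ be a consistent $i$-description over $F$. Extend it to a consistent description $\tau_0$ over $F$ that contains, for each $p\in F$, one of $\Ob_i(p),\neg\Ob_i(p)$ and one of $X_ip,\neg X_ip$. Let $A$ and $C$ be the sets of $p\in F$ for which $\Ob_i(p)$ and $X_ip$, respectively, are conjuncts. By H1, $A\subseteq C$.

We construct consistent descriptions $\tau_0,\tau_1,\dots$, each extending the previous one, and observation sets $A=O^0\subseteq O^1\subseteq\cdots$. We maintain that $O^j\cap F=A$, and that $X_ip$ is a conjunct of $\tau_j$ for every $p\in O^j$.

These conditions imply $\cl(O^j)\cap F\subseteq C$. To see this, take a deduction of $p\in F$ from $O^j$ by $H_i$, and replace every maximal subterm headed by a symbol outside $\Sigma$ with a fixed constant of $\Sigma$. The result is a deduction of $p$ that consists of primitive propositions. By H1, $\tau_j\rimp X_ip$ is provable, so $p\in C$ by consistency.

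Suppose that $U=C\setminus\cl(O^j)$ is nonempty. Choose a finite subterm-closed set $F_j\supseteq F$ such that $\tau_j$ is over $F_j$. For $p\in U$, both $\neg\Ob_i(p)$ and $X_ip$ are conjuncts of $\tau_j$. So the first premises of H4 for $\tau_j$, $F_j$, and $U$ are provable, and its conclusion is not. Hence there is an $F_j$-support $r_1,\dots,r_k\der r$ of $U$ such that
\[\tau_{j+1}=\tau_j\land X_ir_1\land\dots\land X_ir_k\]
is consistent. Any $r_l$ in $F$ belongs to $C$ by consistency, and does not belong to $U$, so it is in $\cl(O^j)$. Obtain $O^{j+1}$ by adding the other $r_l$ to $O^j$. The conditions are maintained, and $\cl(O^{j+1})$ contains the member $r$ of $U$.

After finitely many steps, we reach a set $O$ with $O\cap F=A$ and $\cl(O)\cap F=C$. For every $\psi$ over $F$, the description $\tau_0$ provably implies $X_i\psi$ if $O\vdash_i\psi^T$, and provably implies $\neg X_i\psi$ otherwise. This follows by induction on the size of $\psi^T$. It holds for primitive propositions by the choice of $C$, for $\Ob_i(p)$ by X2 and H2, and for all other formulas by H3. Since $\tau_0$ is consistent and extends $\tau$, the set $O$ realizes $\tau$.
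\end{proof}

\thmax*
\begin{proof}[Proof of Theorem~\ref{t:ax}]
Soundness of $\AX_n$ and H1 is immediate from the semantics. Soundness of H2 and H3 follows from the description of derivable terms in the proof of Lemma~\ref{l:agree}.

For H4, suppose that its premises are valid and that some realizer $O$ of $\tau$ derives a member of $U$. By the first premises, $U\cap O=\emptyset$. In the construction preceding Lemma~\ref{l:small}, let $j$ be least with $p_j\in U$, and choose the generic terms so that $z_{j,x}=z_x$ for all $x$. By that lemma, $\rho'_j(R_j)$ has conclusion $p_j$, and its premises lie in $O'\cup\{p_1,\dots,p_{j-1}\}$. This set is disjoint from $U$, since $O'\cap F=O\cap F$. So $\rho'_j(R_j)$ is an $F$-support of $U$. But $O'$ realizes $\tau$ and derives all the premises of this support, which contradicts the validity of the corresponding premise of H4.

For completeness, let $\phi$ be consistent. Form the canonical Kripke structure, whose worlds are the maximal consistent sets, with $V\approx_iV'$ if $\psi\in V'$ whenever $K_i\psi\in V$. Treat atoms as propositional letters, true at the worlds that contain them. By the usual argument for S5 \citep{HM}, each $\approx_i$ is an equivalence relation, and a formula holds at $V$ if and only if it belongs to $V$. In particular, $\phi$ holds at some world. By X1, X3, and symmetry, the $i$-atoms are constant on $i$-classes, so this is a pseudo-structure.

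Every type occurring in it is consistent, and hence realizable by Lemma~\ref{l:consistent}. There are no names by Theorem~\ref{t:horn}, so each of these types has infinitely many realizers. The pseudo-structure is therefore admissible, and $\phi$ is satisfiable in $\cM_{\vec D}$ by Lemma~\ref{l:pseudo}.
\end{proof}

\end{document}
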